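\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{A reverse Cram\'er--Rao inequality and optimal preconditioning\\
of the Zig-Zag sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive versions of the Zig-Zag sampler (ZZS) transform the target by a square
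root of its covariance matrix. We determine the worst-case cost of this choice
over all log-concave targets on $\R^d$, with no assumption of smoothness or strong
convexity. Up to logarithmic factors, the ZZS mixes from a warm start within $d^2$
velocity switches, whichever square root is used. There is a log-concave target on
which no linear transformation does better. On a given target the angle of the
square root can change the cost by a factor $d$, and never by more. The key is a
sharp reverse Cram\'er--Rao inequality: a weighted covariance of the score of any
log-concave density is dominated by its inverse covariance matrix. The inequality
also justifies a preconditioner built from gradients. As a by-product, every
hyperplane projection of a convex body with identity covariance has relative
volume at most $d/(2\sqrt{d+2})$, with equality for simplices of odd dimension.
\end{abstract}

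\noindent\textbf{MSC:} Primary 60J25; secondary 65C05, 52A40.\\
\textbf{Keywords:} Zig-Zag sampler, piecewise deterministic Markov processes,
preconditioning, log-concave distributions, moment measures.

\section{Introduction}

The Zig-Zag sampler (ZZS) \cite{ZZ} and the Bouncy Particle sampler (BPS)
\cite{BPS} explore a target distribution along straight lines, changing velocity
at random event times. Both slow down on anisotropic targets. To counter this,
Bertazzi and Bierkens \cite{BB} learn the covariance matrix $\Sigma$ of the target
and run the sampler with a preconditioner $M$ such that $MM^T=\Sigma$. They prove
that these adaptive algorithms are ergodic, and leave three questions open. How
efficient is the preconditioned sampler? Since $M$ is determined only up to a
rotation, is there a best angle? And how should the excess switching rate of the
ZZS be chosen?

Quantitative results on the ZZS have been obtained by hypocoercivity. For a
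potential with $\alpha I\preceq\nabla^2U\preceq LI$, Lu and Wang \cite{LW},
refining \cite{ADNR}, obtain the rate $\alpha/\sqrt L$. The dependence on $L$ is
real, as two-dimensional Gaussian ridges show \cite{BKR,LL}, and on such ridges the
speed depends on the angle \cite{BKR}. Analyses of linear preconditioning also work
with Hessian bounds \cite{HL,HMN,HoL}. However, there are log-concave targets whose
condition number stays arbitrarily large under every linear transformation
\cite{HL}. These results therefore give no bound for the preconditioned ZZS that is
uniform over log-concave targets.

In this paper we find that bound, up to logarithmic factors. With any square root
of $\Sigma$, and with excess switches making up a fixed proportion of the events,
the ZZS needs $d^2$ events on every log-concave target
(Theorem~\ref{thm:upper}). On a suitable target, every invertible $M$ and every
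choice of excess rates needs as many (Theorem~\ref{thm:lower}). The choice made in
\cite{BB} is thus minimax optimal at every angle. The angle can nevertheless matter
on an individual target, and the largest factor by which it can do so is $d$.

The main obstacle is geometric. The mean switching rate along a direction $v$ is
half of $\E|\ip{v}{\nabla U}|$, the total variation of the density along $v$. The
Cram\'er--Rao inequality bounds the score from below in terms of $\Sigma$, whereas
we need a bound from above. For $\Sigma=I$ and $|v|=1$, the best general bound known
to us is of order $d$, and goes back to the inradius estimate in \cite{KLS}. We
prove a sharp matrix inequality (Theorem~\ref{thm:rcr}) that gives the optimal
order $\sqrt d$. It also shows that a preconditioner computed from gradients, a
reweighted form of the Fisher preconditioner of \cite{Titsias}, has the same
guarantee as the covariance.

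The proof of Theorem~\ref{thm:rcr} uses the moment map of Cordero-Erausquin and
Klartag \cite{CEK,Kl14} and its Stein kernel \cite{Fathi}. We claim no novelty for
its first step, Lemma~\ref{lem:bochner}. We recall this estimate, and the sum of
squares behind it, from the OpenAI preprint on the logarithmic Brunn--Minkowski
conjecture \cite{OAI}. That attribution is from memory, so we give a full proof and
use no statement from the preprint. What we add is to apply the estimate to the
non-linear part of the score, without any symmetry assumption. The upper bound on
the cost combines the method of \cite{DMS,ADNR} with a transport argument in the
style of \cite{CE}, which replaces the Hessian bound.

Section~\ref{sec:setting} describes the sampler and the preconditioners. The
results are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} discusses their scope.
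Appendix~\ref{app} contains the proofs of two technical lemmas.

\section{The preconditioned Zig-Zag sampler}\label{sec:setting}

\subsection{The process and its cost}

The following assumption is in force throughout.

\begin{assumption}
The dimension is $d\ge2$, and the target is a probability density $\pi=e^{-U}$ with
$U:\R^d\to\R$ convex. Its mean is $m$ and its covariance matrix is $\Sigma$.
\end{assumption}

We write $\E$ for expectation under $\pi$, and $c,C$ for positive universal
constants that may change from line to line. The gradient $\nabla U$ exists almost
everywhere. Integration by parts gives $\E\nabla U=0$ and
$\E\ip{\nabla U}{x-x_0}=d$ for every $x_0$. By convexity, $\E U-\min U\le d$.

Let $M$ be an invertible matrix with columns $M_i$, and let
$\gamma_1,\dots,\gamma_d\ge0$ be constants, the excess switching rates. The
preconditioned ZZS of \cite{BB} lives on $\R^d\times\{-1,1\}^d$ and has generator
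\[
\mathcal Lf=\ip{M\theta}{\nabla_xf}
+\sum_{i=1}^d\big((\theta_i\ip{M_i}{\nabla U})_++\gamma_i\big)(F_if-f),
\]
where $F_i$ flips $\theta_i$. Its semigroup $P_t$ preserves
$\mu=\pi\otimes\mathrm{Unif}\{-1,1\}^d$. In the coordinates $M^{-1}x$ it is a
standard ZZS, for a target with covariance $\Sigma_M=M^{-1}\Sigma M^{-T}$. The mean
number of events per unit time under $\mu$ is
\[
\bar\lambda=\sum_{i=1}^d\Big(\frac{a_i}2+\gamma_i\Big),\qquad
a_i=\E|\ip{M_i}{\nabla U}|.
\]
For $0<\varepsilon\le1/4$ we define
\begin{gather*}
\tmix(\varepsilon)=\inf\big\{t:\|P_tf-\mu(f)\|_{L^2(\mu)}\le\varepsilon
\text{ for all }|f|\le1\big\},\\
\Cost_\varepsilon(\pi,M,\gamma)=\bar\lambda\,\tmix(\varepsilon).
\end{gather*}
If the initial law has density $\rho$ with respect to $\mu$, then after time
$\tmix(\varepsilon)$ the total variation error is at most
$\varepsilon\|\rho\|_{L^2(\mu)}$. The cost does not change when $M$ and $\gamma$ are
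multiplied by the same number.

\subsection{Three choices of the preconditioner}\label{sec:choices}

Define the weight
\[
\omega(x)=1+\E U-U(x)+\ip{\nabla U(x)}{x-m}.
\]
Convexity and Jensen's inequality give $\omega\ge1+\E U-U(m)\ge1$, and
$\E\omega=d+1$. Let $Q$ be the covariance of the score with weights $1/\omega$, that
is, the matrix such that
\begin{equation}\label{eq:Q}
v^TQv=\min_{s\in\R}\E\,\frac{(\ip{v}{\nabla U}-s)^2}{\omega}.
\end{equation}
We consider the following choices.
\begin{enumerate}
\item[a)] $MM^T=\Sigma$, at an arbitrary angle. This is the full preconditioner of
\cite{BB}.
\item[b)] $MM^T=Q^{-1}$, at an arbitrary angle.
\item[c)] $M$ diagonal with $M_{ii}=1/\E|\partial_iU|$. All coordinates then switch
at the same mean rate, so this choice can be tuned from event counts alone.
\end{enumerate}
In each case we take $\gamma_i=a_i$, so that two thirds of the events of each
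coordinate are excess switches.

\section{Theoretical results}\label{sec:results}

\subsection{A reverse Cram\'er--Rao inequality}

The Cram\'er--Rao inequality states that $\Sigma^{-1}\preceq\E[\nabla U\nabla U^T]$,
and the right-hand side can be arbitrarily large. Dividing by $\omega$ reverses
the inequality.

\begin{theorem}\label{thm:rcr}
For every log-concave target,
\[
Q\preceq\Sigma^{-1}.
\]
Equality holds when $U$ is, up to a constant, the gauge of a simplex with
barycentre $0$. In addition, for all $v\in\R^d$,
\begin{equation}\label{eq:tv}
\E|\ip{v}{\nabla U}|\le2\sqrt{(d+1)\,v^TQv}\le2\sqrt{(d+1)\,v^T\Sigma^{-1}v}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:shadow}
Let $K\subset\R^d$ be a convex body whose uniform distribution has mean $0$ and
covariance $I$, and let $n(x)$ be its outer unit normal. Then
\[
\frac1{|K|}\int_{\partial K}\frac{n\,n^T}{\ip{x}{n}}\,dS\preceq\frac d{d+2}\,I,
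\qquad
\frac{|\operatorname{Proj}_{v^\perp}K|}{|K|}\le\frac d{2\sqrt{d+2}}
\quad\text{for all }|v|=1 .
\]
The first bound is an equality for simplices. So is the second, for a suitable $v$,
when $d$ is odd.
\end{corollary}

\subsection{The cost of the preconditioned ZZS}

\begin{theorem}\label{thm:upper}
Let $M$ be invertible and $\gamma_i\ge a_i$ for all $i$. Put
$\Gamma=\operatorname{diag}(\gamma_i)$ and
$\mathcal B=\tr\Gamma\cdot\|\Gamma^{1/2}\Sigma_M\Gamma^{1/2}\|_{\mathrm{op}}$. Then
\begin{equation}\label{eq:general}
\Cost_\varepsilon(\pi,M,\gamma)\le C\,\mathcal B\log^3(\mathcal B/\varepsilon).
\end{equation}
With $\gamma_i=a_i$, the following bounds hold for every log-concave target.
\begin{enumerate}
\item[(i)] If $\kappa^{-1}Q\preceq(MM^T)^{-1}\preceq\kappa\Sigma^{-1}$, then
$\mathcal B\le4\kappa^2d(d+1)$. In particular, choices a) and b) satisfy, at every
angle,
\[
\Cost_\varepsilon(\pi,M,\gamma)\le Cd^2\log^3(d/\varepsilon).
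\]
\item[(ii)] Choice c) satisfies
$\mathcal B\le4d(d+1)\|\Delta\Sigma\Delta\|_{\mathrm{op}}$, where $\Delta$ is
diagonal with $\Delta_{ii}^2=(\Sigma^{-1})_{ii}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), it is enough to learn $\Sigma$ or $Q$ up to a constant factor. In (ii),
$d\|\Delta\Sigma\Delta\|_{\mathrm{op}}$ is the relaxation time of the random scan
Gibbs sampler on a Gaussian with covariance $\Sigma$ \cite{Amit}. Up to logarithms,
the ZZS with equal switching rates costs at most $d$ times as much on any
log-concave target with that covariance.
\end{remark}

\begin{theorem}\label{thm:lower}
The following statements hold for every $d\ge2$.
\begin{enumerate}
\item[(i)] $\Cost_{1/4}(\pi,M,\gamma)\ge cd$ for all log-concave $\pi$, all $M$ and
all $\gamma$.
\item[(ii)] There is a log-concave $\pi$ such that
$\Cost_{1/4}(\pi,M,\gamma)\ge cd^2/\log^3d$ for all $M$ and all $\gamma$.
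\item[(iii)] Let $\pi\propto\exp(-d\|x\|_\infty)$, whose covariance is a multiple of
$I$. For $M=I$ and $\gamma_i=a_i$ the cost is at most $Cd\log^3d$. There is an
orthogonal $M$ for which it is at least $cd^2$ for all $\gamma$.
\end{enumerate}
\end{theorem}

Together the two theorems give
\[
\frac{cd^2}{\log^3d}\le\sup_\pi\inf_{M,\gamma}\Cost_{1/4}(\pi,M,\gamma)
\le\sup_\pi\sup_{MM^T=\Sigma}\Cost_{1/4}\big(\pi,M,(a_i)\big)\le Cd^2\log^3d .
\]
They also show that on each target any square root of $\Sigma$ is within a factor
$Cd\log^3d$ of the best linear preconditioner. By (iii), a change of angle alone
can gain this factor, up to logarithms.

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:rcr}}

We first prove an inequality for smooth potentials that contain exponential
barriers. We then let the barriers converge to the epigraph of $U$.

\subsubsection{Moment coordinates}

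In this part and the next, $\nu=e^{-V}$ is a centred probability density on $\R^n$,
with $V$ smooth and $H=\nabla^2V\succeq\alpha I$ for some $\alpha>0$. Expectations
are taken under $\nu$, and the variable is $\xi$.

We use the following known result. There is a smooth convex function $\phi$ on
$\R^n$ such that $\nabla\phi$ is a diffeomorphism of $\R^n$ that pushes
$e^{-\phi(z)}dz$ to $\nu$, and $0\prec\nabla^2\phi\preceq\alpha^{-1}I$. Existence is
the main theorem of \cite{CEK}, the Hessian bound is \cite[Corollary 2.4]{Fathi}
(see also \cite{Kl14}), and smoothness follows from Caffarelli's interior
regularity theory \cite{Figalli}.

Regard $\tau=\nabla^2\phi(z)$ as a function of $\xi=\nabla\phi(z)$. Write
$\partial_i=\partial/\partial\xi_i$ and
$D_i=\partial/\partial z_i=\sum_j\tau_{ij}\partial_j$. The adjoint of $D_i$ in
$L^2(\nu)$ is $D_i^*=\xi_i-D_i$. Define
\[
A=\sum_jD_j^*\partial_j,\qquad\text{so that}\qquad
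\E[gAu]=\E\ip{\nabla g}{\tau\nabla u}.
\]

\begin{lemma}\label{lem:bochner}
Let $u\in C_c^\infty(\R^n)$ and put $f=A(A-1)u$, $W=\tau\nabla(A-1)u$ and
$B=\tau\nabla^2u\,\tau$. For every smooth $g$,
\begin{equation}\label{eq:stein}
\E[fg]=\E\ip{W}{\nabla g}=\E\tr(B\nabla^2g).
\end{equation}
Moreover,
\begin{equation}\label{eq:bochner}
\E\ip{W}{HW}+\E\tr(HB\tau^{-1}B)\le\E f^2.
\end{equation}
Every function in $L^2(\nu)$ that is orthogonal to the affine functions is an
$L^2$ limit of such functions $f$.
\end{lemma}

The proof is in Appendix~\ref{app:bochner}.

\subsubsection{An inequality for exponential barriers}

\begin{proposition}\label{prop:barrier}
Let $V=V_0+\sum_{i=1}^NV_i$, where $V_0$ is a strongly convex quadratic and
$V_i(\xi)=\exp(\ip{p_i}{\xi}+s_i)$. Let $S$ be the covariance matrix of $\nu$. For
every $e\in\R^n$,
\[
\sum_{i=1}^N\frac{(\E\ip{e}{\nabla V_i})^2}{\E V_i+\E\ip{\xi}{\nabla V_i}}
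\le e^TS^{-1}e .
\]
\end{proposition}

\begin{proof}
All polynomials in $\xi,V_1,\dots,V_N$ are $\nu$-integrable and $\tau$ is bounded,
so the integrations by parts below are justified by cut-offs. Consider the
non-linear part of the score,
\[
f_*=\ip{e}{\nabla V}-e^TS^{-1}\xi .
\]
It is orthogonal to the affine functions, and
\[
\E f_*^2=\E[f_*\ip{e}{\nabla V}]=\E\ip{e}{He}-e^TS^{-1}e .
\]
Choose $f_k\to f_*$ as in Lemma~\ref{lem:bochner}, with associated $W_k$ and $B_k$.
By \eqref{eq:stein}, $\E\ip{W_k}{He}=\E[f_k\ip{e}{\nabla V}]\to\E f_*^2$. Expanding
the square and using \eqref{eq:bochner}, we obtain
\begin{equation}\label{eq:energy}
\limsup_{k}\Big(\E\ip{e-W_k}{H(e-W_k)}+\E\tr(HB_k\tau^{-1}B_k)\Big)
\le\E\ip{e}{He}-\E f_*^2=e^TS^{-1}e.
\end{equation}

Let $H_i=\nabla^2V_i=V_ip_ip_i^T$. Equation \eqref{eq:stein} with $g=V_i$ gives
\[
\E\ip{e}{\nabla V_i}=\E[V_i\ip{p_i}{e-W_k}]+\E[V_i\ip{p_i}{B_kp_i}].
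\]
Since $\ip{p_i}{B_kp_i}^2\le\ip{p_i}{\tau p_i}\ip{p_i}{B_k\tau^{-1}B_kp_i}$, the
Cauchy--Schwarz inequality yields
\[
(\E\ip{e}{\nabla V_i})^2\le\big(\E V_i+\E\tr(\tau H_i)\big)
\Big(\E\ip{e-W_k}{H_i(e-W_k)}+\E\tr(H_iB_k\tau^{-1}B_k)\Big).
\]
Furthermore $\E\tr(\tau H_i)=\sum_j\E D_j\partial_jV_i=\E\ip{\xi}{\nabla V_i}$.
Divide by the first factor, sum over $i$, and use $\sum_iH_i\preceq H$ and
\eqref{eq:energy}.
\end{proof}

\subsubsection{Finalising the proof of Theorem~\ref{thm:rcr}}

Let $X\sim\pi$ and $Y=U(X)+E$, where $E$ is an independent standard exponential
variable. Then $(X,Y)$ has density $e^{-y}\one\{y\ge U(x)\}$. Denote its covariance
matrix by $\hat\Sigma$ and put $\hat n=(\nabla U,-1)$. We prove that
\begin{equation}\label{eq:lifted}
\E\,\frac{\ip{e}{\hat n}^2}{\omega}\le e^T\hat\Sigma^{-1}e
\qquad\text{for all }e\in\R^{d+1}.
\end{equation}
Taking $e=(v,s)$ and minimising both sides over $s$ then gives
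$v^TQv\le v^T\Sigma^{-1}v$.

Suppose first that $U=\max_{i\le N}\ell_i$ for distinct affine functions $\ell_i$.
Let $C_i=\{U=\ell_i\}$ and $\hat n_i=(\nabla\ell_i,-1)$. For $\xi=(x,y)$ and $q\ge1$
set
\[
V_0=y+\tfrac\alpha2|\xi|^2,\qquad V_i=e^{q(\ell_i(x)-y)},
\]
and let $\nu\propto e^{-V_0-\sum V_i}$. After a translation,
Proposition~\ref{prop:barrier} applies with $\xi-\bar\xi$ in the denominator, where
$\bar\xi=(\bar x,\bar y)$ is the mean of $\nu$. By dominated convergence the
inequality persists at $\alpha=0$.

For $\alpha=0$ the law $\nu$ is explicit. Put
\[
U_q=q^{-1}\log\sum_ie^{q\ell_i},\qquad w_i=e^{q(\ell_i-U_q)},\qquad Z=\sum_iV_i .
\]
Then $V_i=Zw_i(x)$ and $y=U_q(x)-q^{-1}\log Z$. Changing variables from $y$ to $Z$
shows that $x$ has density proportional to $e^{-U_q}$, and that $Z$ is independent
of $x$ with law $\mathrm{Gamma}(1/q,1)$.

Now let $q\to\infty$. We have $U_q\to U$ uniformly and $w_i\to\one_{C_i}$ almost
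everywhere. The variable $-q^{-1}\log Z$ converges to a standard exponential,
together with its moments. Hence $S\to\hat\Sigma$ and $\bar\xi\to(m,1+\E U)$. Since
$\E_\nu Z=1/q$ and $\E_\nu[Z\log Z]\to0$, we also have
\[
q\,\E_\nu V_i\to\pi(C_i),\qquad\E_\nu[V_i\log V_i]\to0 .
\]
Finally, $\nabla V_i=qV_i\hat n_i$ and
$\ip{\xi-\bar\xi}{\nabla V_i}=V_i\log V_i+qV_i(\bar y-\ell_i(\bar x))$. Discard the
terms with $\pi(C_i)=0$, which are non-negative. In the limit,
Proposition~\ref{prop:barrier} becomes
\[
\sum_i\pi(C_i)\frac{\ip{e}{\hat n_i}^2}{1+\E U-\ell_i(m)}\le e^T\hat\Sigma^{-1}e .
\]
This is \eqref{eq:lifted}, because $\omega=1+\E U-\ell_i(m)$ almost everywhere on
$C_i$.

For a general $U$, let $U_N$ be the maximum of supporting affine functions at the
first $N$ points of a dense sequence. Then $U_N\uparrow U$ locally uniformly and
$\nabla U_N\to\nabla U$ almost everywhere. For $N$ large, $U_N$ grows at least
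linearly, uniformly in $N$. Thus the normalising constants, the means, the mean
potentials and the matrices $\hat\Sigma$ converge, and Fatou's lemma gives
\eqref{eq:lifted}.

To prove \eqref{eq:tv}, let $s$ be the minimiser in \eqref{eq:Q}. Since
$\E\nabla U=0$, we have $|s|\le\E|\ip{v}{\nabla U}-s|$. Therefore
\[
\E|\ip{v}{\nabla U}|\le2\,\E|\ip{v}{\nabla U}-s|\le2\sqrt{\E\omega\cdot v^TQv}.
\]

It remains to check the equality case. Let
$U=\max_{0\le i\le d}\ip{n_i}{x}$ up to a constant, where $\sum_in_i=0$; this is the
gauge of a centred simplex. Then $\omega=d+1$ and $\pi(C_i)=1/(d+1)$. Up to the same
constant, the $d+1$ variables $Y-\ip{n_i}{X}$ are independent exponentials with mean
$d+1$. Hence $\hat\Sigma^{-1}=(d+1)^{-2}\sum_i\hat n_i\hat n_i^T$, and
\eqref{eq:lifted} is an equality. \qed

\begin{proof}[Proof of Corollary~\ref{cor:shadow}]
Let $U$ be the gauge of $K$, up to a constant. A sample from $\pi$ is a uniform
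point of $K$ times an independent $\mathrm{Gamma}(d+1,1)$ variable. So $m=0$,
$\Sigma=(d+1)(d+2)I$ and $\omega=d+1$, and Theorem~\ref{thm:rcr} reads
$\E[\nabla U\nabla U^T]\preceq I/(d+2)$. The law of $\nabla U$ is that of
$n/\ip{x}{n}$ under the measure $\ip{x}{n}\,dS/(d|K|)$ on $\partial K$. This gives
the first bound. The second follows from
\[
\frac{2|\operatorname{Proj}_{v^\perp}K|}{|K|}=d\,\E|\ip{v}{\nabla U}|
\le d\big(\E\ip{v}{\nabla U}^2\big)^{1/2}.
\]
For a simplex with $d$ odd, choose $v$ so that the $d+1$ numbers $\ip{n_i}{v}$ have
equal modulus, half of them positive. Then equality holds throughout.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

To prove \eqref{eq:general} we change coordinates so that $M=I$, and write
$\Sigma$ for $\Sigma_M$.

\subsubsection{Preliminary bounds}

Let $\sigma_i^2=\Sigma_{ii}$ and let $p$ be the density of $x_i$. A density with
variance $\sigma_i^2$ has supremum at least $1/(\sqrt{12}\,\sigma_i)$. Hence
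\begin{equation}\label{eq:asigma}
a_i=\int|\partial_i\pi|\ge2\sup p\ge\frac1{\sqrt3\,\sigma_i}.
\end{equation}
By Klartag's theorem \cite{Kl23}, the Poincar\'e constant of a log-concave measure
on $\R^d$ is at most $\psi_d$ times the operator norm of its covariance, where
$1\le\psi_d\le C\log d$. We apply this to $\Gamma^{1/2}x$ and set
$\Lambda=\psi_d\|\Gamma^{1/2}\Sigma\Gamma^{1/2}\|_{\mathrm{op}}$, which gives
\begin{equation}\label{eq:poincare}
\Var_\pi\varphi\le\Lambda\sum_j\gamma_j^{-1}\E(\partial_j\varphi)^2 .
\end{equation}
From \eqref{eq:asigma} and $\gamma_i\ge a_i$ we get $\gamma_i^2\sigma_i^2\ge1/3$.
Consequently
\begin{equation}\label{eq:gammamin}
\gamma_i^{-1}\le3\Lambda\quad\text{for all }i,\qquad\mathcal B\ge d/3 .
\end{equation}

The next lemma allows us to replace a switching rate by its mean. It is proved in
Appendix~\ref{app:trace}.

\begin{lemma}\label{lem:trace}
Suppose that $\pi$ has Poincar\'e constant at most $1$. Let $v\ne0$,
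$r=|\ip{v}{\nabla U}|$ and $a=\E r$. For all $\varphi\in H^1(\pi)$, all $|g|\le1$
and all $0<\delta\le1/2$,
\[
\E[r|g\varphi|]\le C\|\varphi\|_{H^1(\pi)}
\Big(\sqrt{a\log(d/\delta)\,\E[rg^2]}+\delta a\Big).
\]
\end{lemma}

By \eqref{eq:poincare} and a linear change of variables, the lemma holds for our
target with $\|\varphi\|_{H^1(\pi)}$ replaced by
\[
\|\varphi\|_*=\Big(\E\varphi^2+\Lambda\sum_j\gamma_j^{-1}
\E(\partial_j\varphi)^2\Big)^{1/2}.
\]

\subsubsection{The hypocoercive estimate}

Unmarked norms and inner products of functions are those of $L^2(\mu)$. By density
it suffices to treat $f\in C_c^1$ with $|f|\le1$. On a bounded time interval $P_tf$
is supported in a fixed compact set. On that set the rates are bounded, so
$\mathcal L$ is a bounded perturbation of $\ip{\theta}{\nabla}$. Thus
$t\mapsto P_tf$ is continuously differentiable in $L^2(\mu)$, and we may integrate
by parts against functions that are locally in $H^1$.

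Put $b_i=\frac12|\partial_iU|+\gamma_i$ and $\partial_i^*=\partial_iU-\partial_i$.
Then
\[
\mathcal L=\mathcal T+\sum_ib_i(F_i-I),\qquad
\mathcal T=\sum_i\theta_i\big(\partial_i+\tfrac12\partial_iU\,(F_i-I)\big),
\]
where $\mathcal T$ is antisymmetric and the sum is symmetric. Expand
\[
g=P_tf-\mu(f)=\sum_{J\subset\{1,\dots,d\}}g_J(x)\prod_{j\in J}\theta_j,
\]
and abbreviate the first coefficients to $g_\emptyset,g_i,g_{ij}$. Note that
$\E g_\emptyset=0$ and $|g_i|\le1$. We have
\begin{equation}\label{eq:dissipation}
\frac{d}{dt}\frac{\|g\|^2}2=-\mathcal D,\qquad
\mathcal D=2\sum_J\sum_{i\in J}\E[b_ig_J^2].
\end{equation}

Let $\mathcal K=\sum_i\gamma_i^{-1}\partial_i^*\partial_i$, which has spectral gap
at least $1/\Lambda$ by \eqref{eq:poincare}. Set
$u=(\mathcal K+1/\Lambda)^{-1}g_\emptyset$ and
$\varphi_i=\gamma_i^{-1}\partial_iu$. The spectral theorem gives
\[
\ip{g_\emptyset}{\mathcal Ku}\ge\tfrac12\|g_\emptyset\|^2,\qquad
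\sum_i\gamma_i\|\varphi_i\|^2=\ip{u}{\mathcal Ku}\le\tfrac\Lambda4\|g_\emptyset\|^2 .
\]
Since $U$ is convex, Bochner's inequality gives
$\sum_{i,j}(\gamma_i\gamma_j)^{-1}\|\partial_i\partial_ju\|^2\le C\|g_\emptyset\|^2$;
see \cite{DPL} for non-smooth $U$. Hence
\begin{equation}\label{eq:phi}
\sum_i\gamma_i\|\varphi_i\|_*^2\le C\Lambda\|g_\emptyset\|^2 .
\end{equation}

Define $\mathcal C=\sum_i\ip{g_i}{\varphi_i}$. By \eqref{eq:gammamin},
$|\mathcal C|\le\Lambda\|g\|^2$. A direct computation gives
\[
\mathcal L^*\sum_i\theta_i\varphi_i=\mathcal Ku
-\sum_{i\ne j}\theta_i\theta_j\partial_j\varphi_i-2\sum_ib_i\theta_i\varphi_i .
\]
Writing $\dot u$ for the time derivative of $u$, it follows that
\begin{equation}\label{eq:Cdot}
\frac{d\mathcal C}{dt}=\ip{g_\emptyset}{\mathcal Ku}
-\sum_{i\ne j}\ip{g_{ij}}{\partial_j\varphi_i}-2\sum_i\E[b_ig_i\varphi_i]
+\sum_i\gamma_i^{-1}\ip{g_i}{\partial_i\dot u}.
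\end{equation}
We bound the three sums in turn. By Cauchy--Schwarz, \eqref{eq:gammamin} and
Bochner's inequality, the first is at most
\[
\Big(\sum_{i\ne j}\gamma_j\|g_{ij}\|^2\Big)^{1/2}
\Big(\sum_{i,j}\frac{\|\partial_i\partial_ju\|^2}{\gamma_i^2\gamma_j}\Big)^{1/2}
\le C\sqrt{\Lambda\mathcal D}\,\|g_\emptyset\|
\]
in absolute value. For the second, let $\ell=\log(d/\delta)$.
Lemma~\ref{lem:trace}, the assumption $a_i\le\gamma_i$ and \eqref{eq:phi} give
\begin{align*}
2\sum_i\E[b_i|g_i\varphi_i|]
&\le C\sum_i\|\varphi_i\|_*\Big(\sqrt{\gamma_i\ell\,\E[b_ig_i^2]}+\delta\gamma_i\Big)\\
&\le C\|g_\emptyset\|\Big(\sqrt{\ell\Lambda\mathcal D}+\delta\sqrt{\Lambda\tr\Gamma}\Big).
\end{align*}
For the third, $\mathcal L^*\dot u=-\ip{\theta}{\nabla\dot u}$ implies
\[
\sum_i\gamma_i^{-1}\|\partial_i\dot u\|^2\le\ip{\dot g_\emptyset}{\dot u}
=-\sum_i\ip{g_i}{\partial_i\dot u}.
\]
By Cauchy--Schwarz the left-hand side is therefore at most
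$\sum_i\gamma_i\|g_i\|^2\le\mathcal D/2$. Using \eqref{eq:gammamin} once more, the
third sum is at most $3\Lambda\mathcal D/2$ in absolute value. Inserting these
bounds in \eqref{eq:Cdot} and applying Young's inequality, we find
\begin{equation}\label{eq:Cfinal}
\frac{d\mathcal C}{dt}\ge\frac14\|g_\emptyset\|^2-C_0\ell\Lambda\mathcal D
-C_0\delta^2\Lambda\tr\Gamma
\end{equation}
for a universal constant $C_0\ge2$.

\subsubsection{Finalising the proof of Theorem~\ref{thm:upper}}

Let $\eta=1/(2C_0\ell\Lambda)$ and $\mathcal H=\frac12\|g\|^2-\eta\mathcal C$. Then
$\frac14\|g\|^2\le\mathcal H\le\frac34\|g\|^2$. By \eqref{eq:gammamin},
$\mathcal D\ge\frac2{3\Lambda}\|g-g_\emptyset\|^2$. So \eqref{eq:dissipation} and
\eqref{eq:Cfinal} give
\[
\frac{d\mathcal H}{dt}\le-\frac{\mathcal D}2-\frac\eta4\|g_\emptyset\|^2
+C_0\eta\delta^2\Lambda\tr\Gamma
\le-\frac\eta3\mathcal H+C_0\eta\delta^2\Lambda\tr\Gamma .
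\]
Therefore
\[
\|P_tf-\mu(f)\|^2\le3e^{-\eta t/3}+12C_0\delta^2\Lambda\tr\Gamma .
\]
Choose $\delta=c\varepsilon/\sqrt{\Lambda\tr\Gamma}$. Since
$\Lambda\tr\Gamma=\psi_d\mathcal B$ and $d\le3\mathcal B$, we have
$\ell\le C\log(\mathcal B/\varepsilon)$, and
$\tmix(\varepsilon)\le C\Lambda\ell\log(1/\varepsilon)$. Multiplying by
$\bar\lambda\le\frac32\tr\Gamma$ proves \eqref{eq:general}.

We return to the original coordinates. Under the hypothesis of (i),
$M^TQM\preceq\kappa I$ and $\Sigma_M\preceq\kappa I$. By \eqref{eq:tv},
$a_i^2\le4\kappa(d+1)$, so
$\mathcal B\le\kappa d\max_ia_i^2\le4\kappa^2d(d+1)$. Because
$Q\preceq\Sigma^{-1}$, choices a) and b) both satisfy the hypothesis with
$\kappa=1$. For (ii) we have $\Gamma=I$, and \eqref{eq:tv} gives
$M_{ii}^{-1}\le2\sqrt{d+1}\,\Delta_{ii}$. Hence
$\mathcal B=d\|M^{-1}\Sigma M^{-1}\|_{\mathrm{op}}
\le4d(d+1)\|\Delta\Sigma\Delta\|_{\mathrm{op}}$. \qed

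\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Lower bounds on the mixing time}

A coordinate that switches often moves diffusively. This mechanism was identified
for Gaussian ridges in \cite{BKR,LL}, and the next lemma quantifies it in general.

\begin{lemma}\label{lem:slow}
Let $\sigma_i^2=(\Sigma_M)_{ii}$ and $r_i=|\ip{M_i}{\nabla U}|$. For all $\gamma$ and
all $i$, $\tmix(1/4)\ge\sigma_i/20$. If $U$ is Lipschitz, then for every $\beta>0$,
\[
\tmix(1/4)\ge c\min\Big\{\frac{\sigma_i^2}{\E[r_i^{-1}\one\{r_i\ge\beta\}]},\
\frac{\sigma_i}{\sqrt{\pi(r_i<\beta)}}\Big\}.
\]
\end{lemma}

\begin{proof}
Take $M=I$. Let $s$ be the median of $x_i$, and let $f$ be $10(x_i-s)/\sigma_i$
truncated to $[-1,1]$. The density of $x_i$ is at most $1/\sigma_i$
\cite[Lemma 5.5]{LV}. So $f$ differs from $\operatorname{sign}(x_i-s)$ on a set of
probability at most $1/5$, and $3/4\le\Var f\le1$. Since $x_i$ moves at unit speed,
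$|P_tf-f|\le10t/\sigma_i$. This gives the first bound.

If $U$ is Lipschitz the rates are bounded, so $f$ is in the domain of $\mathcal L$
and of $\mathcal L^*$, and \eqref{eq:dissipation} holds for $g(t)=P_tf-\E f$. In
particular $\int_0^\infty\E[r_ig_i^2]\,dt\le1/2$. If $\|g(T)\|\le1/4$, then
\[
\frac12\le\ip{g(0)}{g(0)-g(T)}=\int_0^T\E[\partial_if\;g_i]\,dt
\le\frac{10}{\sigma_i}\int_0^T\E|g_i|\,dt .
\]
Splitting according to whether $r_i\ge\beta$ and applying Cauchy--Schwarz, the last
integral is at most
$\sqrt{T\,\E[r_i^{-1}\one\{r_i\ge\beta\}]}+T\sqrt{\pi(r_i<\beta)}$.
\end{proof}

\subsubsection{A target that is hard for every preconditioner}

We construct a target by prescribing the law of its score. Draw
$N=\lceil Cd^3\rceil$ independent vectors $p_j$ from $\mathcal N(0,dI)$. Symmetric
slabs form a Vapnik--Chervonenkis class of dimension $O(d)$, so their empirical
probabilities have uniform error $O(\sqrt{d/N})$ in expectation. We can therefore
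fix an outcome with $\max_j|p_j|\le Cd$ for which the uniform distribution on
$\{\pm p_j\}$ satisfies
\begin{equation}\label{eq:smallball}
\mathbb P\big(|\ip{v}{p}|\le s\sqrt d\,|v|\big)\le s+1/d
\qquad\text{for all }v\ne0,\ s>0 .
\end{equation}
By \cite{CEK}, every centred probability measure with finite first moment that is
not supported in a hyperplane is the law of $\nabla U$ under $e^{-U}$, for an
essentially continuous convex function $U$ that is unique up to translation. Apply
this to the uniform distribution on $\{\pm p_j\}$ and translate so that $m=0$. Then
$U$ is even by uniqueness. It is finite and Lipschitz because its gradient is
bounded.

\begin{lemma}\label{lem:eigen}
For this target, the geometric mean of the $\lceil d/2\rceil$ smallest eigenvalues
of $\Sigma$ is at least $c/\log^2d$.
\end{lemma}

\begin{proof}
By \eqref{eq:smallball}, $|\ip{v}{\nabla U}|>\sqrt d\,|v|/4$ with probability at
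least $1/4$. By Markov's inequality, $\omega\le8(d+1)$ with probability at least
$7/8$. As $U$ is even, the minimum in \eqref{eq:Q} is attained at $s=0$. Thus
$Q\succeq cI$, and Theorem~\ref{thm:rcr} gives $\Sigma\preceq CI$.

Next, $U(x)\le U(0)+\max_j|\ip{p_j}{x}|$. If $G\sim\mathcal N(0,I/\log d)$, it
follows that $\E U(G)\le U(0)+Cd$. Relative entropy is non-negative, so the entropy
of $G$ is at most $\E U(G)$. The entropy of $\pi$ is $\E U\ge U(0)$, and is
therefore at least the entropy of $G$ minus $Cd$. Gaussians maximise entropy for a
given covariance, so $\det\Sigma\ge(c/\log d)^d$. Combining the two bounds proves
the lemma.
\end{proof}

\subsubsection{Finalising the proof of Theorem~\ref{thm:lower}}

(i) By \eqref{eq:asigma}, $\bar\lambda\ge cd/\max_i\sigma_i$. By
Lemma~\ref{lem:slow}, $\tmix(1/4)\ge\max_i\sigma_i/20$.

(ii) Take the target just constructed and any invertible $M$. Let $J$ index the
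$k=\lceil d/2\rceil$ shortest columns of $M$. Let $M_J$ and $N_J$ be the $d\times k$
matrices formed by the columns of $M$ and of $M^{-T}$ with indices in $J$. Since
$N_J^TM_J=I$, the Cauchy--Binet formula gives
$\det(N_J^TN_J)\det(M_J^TM_J)\ge1$. By Hadamard's inequality, eigenvalue
interlacing and Lemma~\ref{lem:eigen},
\[
\prod_{i\in J}\sigma_i^2|M_i|^2\ge\det(N_J^T\Sigma N_J)\det(M_J^TM_J)
\ge(c/\log^2d)^k .
\]
So there is an $i\in J$ with $\sigma_i|M_i|\ge c/\log d$.

By \eqref{eq:smallball}, $a_j\ge c\sqrt d\,|M_j|$ for all $j$. At least $d/2$
columns are as long as $M_i$, so $\bar\lambda\ge cd^{3/2}|M_i|$. With
$\beta=|M_i|/\sqrt d$, inequality \eqref{eq:smallball} and a dyadic decomposition
give
\[
\pi(r_i<\beta)\le\frac2d,\qquad
\E[r_i^{-1}\one\{r_i\ge\beta\}]\le\frac{C\log d}{\sqrt d\,|M_i|}.
\]
Lemma~\ref{lem:slow} now yields
\[
\bar\lambda\,\tmix(1/4)\ge
cd^2\min\Big\{\frac{\sigma_i^2|M_i|^2}{\log d},\ \sigma_i|M_i|\Big\}
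\ge\frac{cd^2}{\log^3d}.
\]

(iii) Here $\Sigma=\frac{(d+1)(d+2)}{3d^2}I$ lies between $I/3$ and $I$, and
$\nabla U$ is uniform on $\{\pm de_j\}$. Thus $a_i=\|M_i\|_1$. For $M=I$ we get
$\mathcal B\le d$, and \eqref{eq:general} gives the upper bound. Now let $M$ be the
orthogonal matrix of the discrete cosine transform. Its entries are at most
$\sqrt{2/d}$ in modulus, and its first column is $(1,\dots,1)/\sqrt d$. Then
$a_i\ge\sqrt{d/2}$ for all $i$, so $\bar\lambda\ge cd^{3/2}$. Moreover
$r_1=\sqrt d$ almost everywhere, so Lemma~\ref{lem:slow} with $\beta=\sqrt d$ gives
$\tmix(1/4)\ge c\sqrt d$. \qed

\section{Discussion}\label{sec:discussion}

We have determined, up to logarithms, the worst-case number of events that the
linearly preconditioned ZZS needs on log-concave targets, and shown that the
covariance attains it at every angle. Our results concern the tuning that an
adaptive scheme aims for. We do not bound the time needed to learn it; see
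\cite{HMN,HoL,LPST} for the cost of learning a covariance. We also count only
velocity switches, and not proposals rejected by thinning.

Theorem~\ref{thm:rcr} applies to the BPS as well. For choice b), the argument for
\eqref{eq:tv} gives $\E|M^T\nabla U|\le2\sqrt{d(d+1)}$, so there are $O(d)$ bounces
per unit time. Since $\Sigma_M\preceq I$, the transformed target has Poincar\'e
constant $O(\log d)$. Under the regularity assumptions of \cite[Theorem 1]{LW}, the
BPS then relaxes within $O(d^{3/2}\sqrt{\log d})$ events.

Two questions remain open. Theorem~\ref{thm:lower}(iii) shows that a good angle can
save a factor $d$, but we have no algorithm that finds one; minimising $\mathcal B$
is a natural criterion. Secondly, a sampler evaluates many gradients for each
effectively independent position, so it may be possible to learn $Q$ faster than
$\Sigma$.

\appendix
\section{Proofs of the technical lemmas}\label{app}

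\subsection{Proof of Lemma~\ref{lem:bochner}}\label{app:bochner}

Repeated indices are summed. We write $u_j=\partial_ju$, $h=\nabla^2u$ and
$u_{ijk}=\partial_i\partial_j\partial_ku$, and $\tau^{ij}$ for the entries of
$\tau^{-1}$. The tensor $T_{ijk}=D_k\tau_{ij}$ is symmetric, being the third
derivative of $\phi$. The operators $D_i$ commute with each other, and
$D_iD_j^*-D_j^*D_i=\tau_{ij}$.

\emph{The identities.} The commutation rule gives $D_iAu=D_j^*D_iu_j+D_iu$, so
\begin{equation}\label{eq:W}
W_i=D_j^*D_iu_j .
\end{equation}
The first equality in \eqref{eq:stein} is the defining property of $A$. The second
follows from $\E[W_i\partial_ig]=\E[D_iu_j\,D_j\partial_ig]=\E\tr(B\nabla^2g)$.

\emph{The inequality.} By \eqref{eq:stein}, $f=\ip{W}{\nabla V}-\operatorname{div}W$.
Let $N_{ki}=D_kW_i$. This matrix is symmetric, since $W_i=D_i(A-1)u$. Two
integrations by parts give
\[
\E f^2=\E\ip{W}{HW}+\E[\partial_iW_j\,\partial_jW_i]
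=\E\ip{W}{HW}+\E\tr(\tau^{-1}N\tau^{-1}N).
\]
Expanding the squared Frobenius norm of
$\tau^{-1/2}N\tau^{-1/2}-\tau^{1/2}h\tau^{1/2}$, we have
\[
\tr(\tau^{-1}N\tau^{-1}N)\ge2\tr(Nh)-\tr(\tau h\tau h).
\]
It therefore suffices to show that
\begin{equation}\label{eq:goal}
2\,\E\tr(Nh)-\E\tr(\tau h\tau h)\ge\E\tr(HB\tau^{-1}B).
\end{equation}

By \eqref{eq:W}, $N_{ki}=D_j^*D_kD_iu_j+B_{ki}$. Hence
\begin{equation}\label{eq:first}
\E\tr(Nh)=\E\tr(\tau h\tau h)+\E I_1,\qquad I_1=D_jh_{ki}\,D_kD_iu_j .
\end{equation}
Next, the transport equation for $\phi$ is $\log\det\tau=V(\xi)-\phi$. Applying
$D_i$ gives $\tau^{ab}T_{abi}=\tau_{ia}\partial_aV-\xi_i$, from which
$A=\partial_aV\,D_a-\tau^{ab}D_aD_b$. Applying $D_j$ as well gives, entrywise,
\[
A\tau=\tau-\tau H\tau-R,\qquad R_{ij}=\tau^{ac}\tau^{bl}T_{abi}T_{clj}.
\]
Multiply by $(h\tau h)_{ij}$ and integrate by parts. Since
$\tr(\tau H\tau\,h\tau h)=\tr(HB\tau^{-1}B)$, the result is
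\begin{equation}\label{eq:second}
\E\tr(\tau h\tau h)=\E\tr(HB\tau^{-1}B)+\E I_2,\qquad
I_2=\tau^{ab}T_{ija}D_b(h\tau h)_{ij}+\tr(Rh\tau h).
\end{equation}
By \eqref{eq:first} and \eqref{eq:second}, inequality \eqref{eq:goal} follows once
we show that $2I_1+I_2\ge0$ pointwise.

The scalars $I_1$ and $I_2$ are invariant under the linear changes of coordinates
$\xi\mapsto L\xi$, $z\mapsto L^{-T}z$. At a given point we may therefore assume that
$\tau=I$ and $h=\operatorname{diag}(h_i)$. Then, with explicit summation,
\[
I_1=\sum_{i,j,k}\big(u_{ijk}^2+h_ju_{ijk}T_{ijk}\big),\qquad
I_2=\sum_{i,j,k}\big((h_i+h_j)u_{ijk}T_{ijk}+(h_ih_j+h_i^2)T_{ijk}^2\big).
\]
Symmetrising in $i,j,k$ and completing the square, we obtain
\begin{align*}
2I_1+I_2=\sum_{i,j,k}\Big[&2\Big(u_{ijk}+\frac{h_i+h_j+h_k}3\,T_{ijk}\Big)^2\\
&+\frac{(h_i-h_j)^2+(h_j-h_k)^2+(h_k-h_i)^2}{18}\,T_{ijk}^2\Big]\ge0 .
\end{align*}

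\emph{The approximation.} The operator $A$ is the non-negative Laplacian of $\R^n$
with Riemannian metric $\tau^{-1}$ and measure $\nu$. This metric is complete,
because $\tau\preceq\alpha^{-1}I$. By Chernoff's theorem \cite{Chernoff}, all powers
of $A$ are essentially self-adjoint on $C_c^\infty$. So $C_c^\infty$ is a core for
the self-adjoint operator $A(A-1)$, and the closure of $A(A-1)C_c^\infty$ is the
orthogonal complement of its kernel.

Let $F$ be in this kernel, and choose $u_k\in C_c^\infty$ with $u_k\to F$ and
$A(A-1)u_k\to0$ in $L^2(\nu)$. Equation \eqref{eq:stein} with $g=u_k$ gives
\[
\E\tr(\tau\nabla^2u_k\,\tau\nabla^2u_k)=\E[u_kA(A-1)u_k]\to0 .
\]
Thus $\nabla^2F=0$ in the sense of distributions, and $F$ is affine. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

By density and Fatou's lemma we may assume that $\varphi$ is Lipschitz with compact
support. We also assume $\|\varphi\|_{H^1(\pi)}=1$. Let $L=(d/\delta)^2$, and write
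$|\varphi|=\chi+\chi'$ with $\chi=\min(|\varphi|,L)$. By Cauchy--Schwarz it
suffices to prove that
\begin{equation}\label{eq:twobounds}
\E[r\chi^2]\le Ca\log L,\qquad\E[r\chi']\le Ca\delta .
\end{equation}

\emph{A pointwise bound.} Let $s=1/(4a)$. Since
$\int(\pi(y)-\pi(y\pm sv))_+\,dy\le sa/2$, each of the two events
$\{U(y\pm sv)>U(y)+1\}$ has probability at most $1/(8(1-e^{-1}))<1/5$. So there is
a bounded set $G$ with $\pi(G)\ge1/2$ on which $U(y\pm sv)\le U(y)+1$. Let $\pi_G$
be $\pi$ conditioned on $G$. Comparing $U(y\pm sv)$ with the tangent plane at $x$
gives, for all $y\in G$ and almost all $x$,
\begin{equation}\label{eq:pointwise}
r(x)\le4a\big(1+U(y)-U(x)-\ip{\nabla U(x)}{y-x}\big).
\end{equation}

\emph{A transport bound.} If a probability density $F$ with respect to $\pi$
satisfies $F\le e^b$, then
\begin{equation}\label{eq:W2}
W_2(F\pi,\pi)\le b+2 .
\end{equation}
Indeed, let $\mu_t$ be the law of the Langevin diffusion for $\pi$ started from
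$F\pi$. The argument of \cite{OV}, in the form given in \cite{AGS} for non-smooth
convex potentials, yields
$W_2(\mu_t,\mu_{t'})^2\le(t'-t)\,\mathrm{KL}(\mu_t\,|\,\pi)$ for $t<t'$. We have
$\mathrm{KL}(\mu_0\,|\,\pi)\le b$. The Poincar\'e inequality bounds the chi-squared
divergence, and hence gives $\mathrm{KL}(\mu_t\,|\,\pi)\le e^{b-2t}$. Summing over
the time intervals $[0,b]$, $[b,b+1]$, $[b+1,b+2],\dots$ proves \eqref{eq:W2}.

\emph{The bounded part.} Let $F=\chi^2/\|\chi\|^2$, and let $\mathsf T$ be the
Brenier map from $F\pi$ to $\pi_G$. As $G$ is bounded, $\mathsf T$ extends to the
gradient of a Lipschitz convex function on $\R^d$. The Monge--Amp\`ere equation
holds $F\pi$-almost everywhere \cite{McCann}, and gives
\[
U(\mathsf T)-U=\log\det\nabla\mathsf T-\log F-\log\pi(G)
\le\tr(\nabla\mathsf T-I)-\log F+\log2 .
\]
Multiply by $F$ and integrate, using $\E[F\log F]\ge0$. The pointwise divergence of
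$\mathsf T$ is at most its distributional divergence, so
\begin{align*}
\E\big[F\big(U(\mathsf T)-U-\ip{\nabla U}{\mathsf T-x}\big)\big]
&\le\log2-\E\ip{\nabla F}{\mathsf T-x}\\
&\le\log2+\frac{2\|\nabla\chi\|}{\|\chi\|}\,W_2(F\pi,\pi_G).
\end{align*}
Now take $y=\mathsf T(x)$ in \eqref{eq:pointwise}, and apply \eqref{eq:W2} to both
$F\pi$ and $\pi_G$. Since $\|\chi\|\le1$ and $\|\nabla\chi\|\le1$,
\[
\E[r\chi^2]\le Ca\|\chi\|\big(1+\log(L/\|\chi\|)\big)\le Ca\log L .
\]

\emph{The remainder.} Let $m_G$ be the mean of $\pi_G$. We have
$\pi_G(U)-\min U\le2d$, so averaging \eqref{eq:pointwise} over $y\sim\pi_G$ gives
\[
r(x)\le4a\big(1+2d+\ip{\nabla U(x)}{x-m_G}\big).
\]
Multiply by $\chi'$ and integrate by parts to obtain
\[
\E[r\chi']\le4a\Big((3d+1)\,\E\chi'
+\E\big[|x-m_G|\,|\nabla\varphi|\,\one\{|\varphi|>L\}\big]\Big).
\]
Here $\E\chi'\le1/L$ and $\pi(|\varphi|>L)\le L^{-2}$. The Poincar\'e inequality
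gives $\E|x-m_G|^4\le Cd^2$. By H\"older's inequality the right-hand side is at most
$Cad/\sqrt L=Ca\delta$. This proves \eqref{eq:twobounds}. \qed

\begin{thebibliography}{99}\small
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric
Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.
\bibitem{Amit} Y. Amit. Convergence properties of the Gibbs sampler for
perturbations of Gaussians. \emph{Ann. Statist.} 24 (1996).
\bibitem{ADNR} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel. Hypocoercivity of
piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31
(2021).
\bibitem{BB} A. Bertazzi and J. Bierkens. Adaptive schemes for piecewise
deterministic Monte Carlo algorithms. \emph{Bernoulli} 28 (2022). arXiv:2012.13924.
\bibitem{ZZ} J. Bierkens, P. Fearnhead and G. O. Roberts. The Zig-Zag process and
super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47
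(2019).
\bibitem{BKR} J. Bierkens, K. Kamatani and G. O. Roberts. Scaling of piecewise
deterministic Monte Carlo for anisotropic targets. arXiv:2305.00694.
\bibitem{BPS} A. Bouchard-C\^ot\'e, S. J. Vollmer and A. Doucet. The bouncy particle
sampler: a nonreversible rejection-free Markov chain Monte Carlo method.
\emph{J. Amer. Statist. Assoc.} 113 (2018).
\bibitem{Chernoff} P. R. Chernoff. Essential self-adjointness of powers of
generators of hyperbolic equations. \emph{J. Funct. Anal.} 12 (1973).
\bibitem{CE} D. Cordero-Erausquin. Some applications of mass transport to
Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161 (2002).
\bibitem{CEK} D. Cordero-Erausquin and B. Klartag. Moment measures.
\emph{J. Funct. Anal.} 268 (2015).
\bibitem{DPL} G. Da Prato and A. Lunardi. Elliptic operators with unbounded drift
coefficients and Neumann boundary condition. \emph{J. Differential Equations} 198
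(2004).
\bibitem{DMS} J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear
kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367 (2015).
\bibitem{Fathi} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.} 47
(2019).
\bibitem{Figalli} A. Figalli. \emph{The Monge--Amp\`ere Equation and Its
Applications}. European Mathematical Society, 2017.
\bibitem{HL} M. Hird and S. Livingstone. Quantifying the effectiveness of linear
preconditioning in Markov chain Monte Carlo. arXiv:2312.04898.
\bibitem{HMN} M. Hird, F. Maire and J. Negrea. A non-asymptotic analysis for
learning and applying a preconditioner in MCMC. arXiv:2602.10714.
\bibitem{HoL} J. Hofgard and M. Lindsey. Efficient mass matrix estimation with
Gaussian cooling. arXiv:2610.04806.
\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for
convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13 (1995).
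\bibitem{Kl14} B. Klartag. Logarithmically-concave moment measures I. In
\emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116.
Springer, 2014.
\bibitem{Kl23} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex
sets. \emph{Ars Inven. Anal.} (2023).
\bibitem{LPST} Y. P. Liu, R. Peng, A. Stepin and C. Tang. Near-optimal oracle bounds
for isotropic rounding. arXiv:2610.06706.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and
sampling algorithms. \emph{Random Structures Algorithms} 30 (2007).
\bibitem{LL} J. Lu and Y. Luo. R\'enyi mixing bounds for kinetic samplers via $L^2$
hypocoercivity. arXiv:2611.03921.
\bibitem{LW} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for
piecewise deterministic Markov processes in MCMC algorithms.
\emph{Ann. Appl. Probab.} 32 (2022).
\bibitem{McCann} R. J. McCann. A convexity principle for interacting gases.
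\emph{Adv. Math.} 128 (1997).
\bibitem{OAI} OpenAI. Preprint on the logarithmic Brunn--Minkowski conjecture, 2026.
Cited from memory.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and
links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173 (2000).
\bibitem{Titsias} M. K. Titsias. Optimal preconditioning and Fisher adaptive Langevin
sampling. \emph{Advances in Neural Information Processing Systems} 36 (2023).
\end{thebibliography}

\end{document}
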